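\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\wt}{\widehat{\theta}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}

\title{Exact Downlink Rate--Convergence Tradeoffs for High-Dimensional\\
Federated Learning With Quadratic Losses or Contractive Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, a server that broadcasts only $R$ bits per parameter per round must train with an inexact model at the devices. We determine the best linear convergence factor $\rho$ over all quantizers and all server algorithms. In our setting the server receives the exact aggregated update, all devices decode the same model from the broadcast and shared randomness, and the dimension tends to infinity before the number of rounds. For quadratic losses with any limiting spectrum that satisfies a mild regularity condition, the tradeoff is given exactly by an extremal problem of logarithmic potential theory. For least squares with Gaussian features it reduces to $\rho^2=\sigma^2+(1-\sigma^2)4^{-R}$, where $\sigma$ is the best factor with lossless broadcasting. The same formula is exact for the class of all $\sigma$-contractive training rounds, linear or not. For that class the lossy federated learning algorithm of Amiri, G\"und\"uz, Kulkarni and Poor, with a server step size and a Gaussian quantizer, is optimal at every rate. For the worst quadratic of a given condition number the formula is correct to within half a bit, and the half bit is needed in the high-rate limit.
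\end{abstract}

\section{Introduction}

In federated learning (FL), $M$ devices minimize a weighted average $F$ of their local losses over $\theta\in\RR^d$ with the help of a parameter server (PS) \cite{mcmahan}. In each round the PS broadcasts a model, the devices train locally, and the PS aggregates their updates. When $d$ is large, the broadcast has to be compressed.

Amiri, G\"und\"uz, Kulkarni and Poor \cite{amiri} proposed the lossy FL (LFL) algorithm for this purpose. It quantizes the difference between the new global model and the estimate that the devices already hold. They proved an upper bound on its error. In experiments they found that a few bits per parameter gave almost lossless performance, and that error compensation at the PS did not help. This raises the question of how fast \emph{any} scheme can converge with $R$ downlink bits per parameter per round. In particular, does some finite rate make quantization free, and can LFL be improved?

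\paragraph{Related work}
Early schemes for downlink compression appear in \cite{caldas,tang}. Later ones have stronger guarantees, including accelerated rates \cite{mcm,ef21p,twodir,bicolor}. The accompanying lower bounds, such as \cite{he,tyurin}, prescribe the compressor and restrict the algorithm, and they hold up to constant or logarithmic factors. Lower bounds for arbitrary codes are known for total communication \cite{tsitsiklis,korhonen,vww}, for the uplink \cite{acharya}, and for a single use of a compressor \cite{safaryan}.

The closest exact result is that of Lin, Kostina and Hassibi \cite{lkh}, who quantize the \emph{uplink} of a single worker. In high dimension their method contracts by $\max\{\sigma,2^{-R}\}$, where $\sigma$ is the factor of gradient descent, and this is optimal within a class of quantized gradient descent methods. Quantization is therefore free above a finite rate in their setting. Without quantization, potential theory describes the speed of polynomial iterations \cite{dtt}, and rotation invariance extends lower bounds from such iterations to randomized algorithms \cite{chewi,dem,shamir}. To our knowledge, no exact tradeoff was known for the downlink.

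\paragraph{Our contributions}
Throughout, the PS observes the exact aggregated update, the devices decode one common model without using their data, and $d\to\infty$ before the number of rounds grows. There is no restriction on the code, on memory, or on computation.

Theorem~\ref{thm:main} characterizes all achievable pairs of rate $R$ and convergence factor $\rho$ for quadratic losses with any regular limiting spectrum. It extends the potential theory of matrix iterations to finite rates. In several important cases it leads to the curve
\begin{equation}\label{eq:curve}
\rho^2=\sigma^2+(1-\sigma^2)4^{-R},\qquad\text{that is,}\qquad
R=R_0(\rho)\triangleq\frac12\log\frac{1-\sigma^2}{\rho^2-\sigma^2}.
\end{equation}
This curve is exact for the class of $\sigma$-contractive rounds, where LFL with a suitable step size and quantizer attains it (Theorem~\ref{thm:contr}). It is also exact for least squares with Gaussian features, where LFL with momentum attains it (Theorem~\ref{thm:ls}). For the worst quadratic of a given condition number we obtain an exact variational formula, which lies within half a bit of \eqref{eq:curve} (Theorem~\ref{thm:worst}). In none of these three cases is downlink quantization free at a finite rate.

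\paragraph{Notation}
We write $\log$ for the base-2 logarithm and $\|\cdot\|$ for the Euclidean norm. The empirical eigenvalue distribution of a matrix $A$ is $\nu_A$. Terms that vanish in probability as $d\to\infty$, with the number of rounds fixed, are written $o_P(1)$.

\section{Federated Learning With Lossy Broadcasting}

When the devices start local training from $\theta$, they return an aggregated update $u(\theta)\in\RR^d$. The map $u$ is fixed and unknown to the PS, and we normalize it by $\|u(0)\|\le1$. The goal is to deliver to the devices the point $\theta^*$ with $u(\theta^*)=0$.

\subsection{Global Model Broadcasting}

A \emph{scheme} with $T$ rounds uses a shared random seed that is independent of $u$. Initially $\wt(0)=0$, and the PS observes $u(0)$. In round $t=1,\dots,T$:
\begin{enumerate}
\item the PS broadcasts a message, which is any function of the seed and its past observations;
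\item the devices compute $\wt(t)$, which is any function of the seed and the first $t$ messages;
\item the PS observes $u(\wt(t))$.
\end{enumerate}
The scheme has \emph{rate} $R$ if, for each seed, at most $2^{RdT}$ message sequences are possible. The bits may thus be divided among the rounds adaptively.

Our schemes use the following quantizer, a standard form of channel simulation by rejection sampling \cite{harsha}. A proof is included in Appendix~\ref{app:quant}.

\begin{lemma}\label{lem:quant}
Suppose that all parties know $\widehat v\in\RR^d$ and $c,g>0$, and that the PS knows $v$ with $\|v-\widehat v\|\le g$. With $\frac d2\log(1+g^2/c^2)+O(d^{2/3})$ bits, the PS can convey a vector whose law is within total variation $o(1)$ of that of $v+cn$, where $n\sim\mathcal N(0,I/d)$. Both error terms depend only on $d$.
\end{lemma}

Since $T$ is fixed as $d\to\infty$, we may analyze a scheme as if these noises were exactly Gaussian and independent. Define $Q_R(v)\triangleq v+cn$ by taking $\widehat v=0$, letting $g$ be the first multiple of $1/d$ above $\|v\|$, and setting $c^2=g^2/(4^R-1)$. For bounded $v$ this costs $Rd+o(d)$ bits, including $g$. With this quantizer and a server step size $a$, LFL reads
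\begin{equation}\label{eq:lfl}
\theta(t+1)=\wt(t)+a\,u(\wt(t)),\qquad
\wt(t+1)=\wt(t)+Q_R\big(\theta(t+1)-\wt(t)\big).
\end{equation}
We always set $D\triangleq4^{-R}$ and $a\triangleq1-D$.

\subsection{Local Update Aggregation}

With one local gradient step, $u$ is a multiple of $-\nabla F$ and $\theta^*$ minimizes $F$. With $\tau>1$ steps, $\theta^*$ is the fixed point of lossless training, which can differ from the minimizer when the data are heterogeneous. For quadratic losses,
\begin{equation}\label{eq:affine}
u(\theta)=b-A\theta .
\end{equation}
For example, $\tau$ full gradient steps of size $\alpha$ give the symmetric matrix $A=I-\sum_m\pi_m(I-\alpha H_m)^\tau$, where $H_m$ and $\pi_m$ are the Hessian and the weight of device $m$. A fixed sequence of mini-batches can give a nonsymmetric $A$, so we allow complex eigenvalues.

\section{The Rate--Convergence Tradeoff}

\subsection{Preliminaries}

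Fix a class of maps $u$ in each dimension. A pair $(R,\rho)\in(0,\infty)\times(0,1)$ is \emph{achievable} if, for every $\eta>0$ and all large $T$, there are schemes of rate $R+\eta$ with
\[
\lim_{d\to\infty}\ \inf_u\ \Pr\big\{\|\wt(T)-\theta^*\|\le(\rho+\eta)^T\big\}=1 .
\]
The limit models training with far fewer rounds than parameters. Some such restriction is needed, since $d$ predetermined models would reveal $A$ without any broadcast.

Let $\nu$ be a probability measure whose support $S\subset\CC\setminus\{0\}$ is compact and has at least two points.

\begin{assumption}\label{as:spec}
The class consists of the maps \eqref{eq:affine} with $\|b\|\le1$ and $A=O\Lambda_dO^\top$, where $O$ is any orthogonal matrix. The matrices $\Lambda_d$ are real and normal, $\nu_{\Lambda_d}\to\nu$ weakly, and the largest distance from an eigenvalue of $\Lambda_d$ to $S$ tends to zero.
\end{assumption}

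\begin{assumption}\label{as:reg}
The measure $\nu$ is regular: there are constants $M_T$ with $M_T^{1/T}\to1$ such that $\max_S|f|\le M_T\|f\|_{L^2(\nu)}$ for every polynomial $f$ of degree at most $T$.
\end{assumption}

This is the Bernstein--Markov property. It holds if $S$ is finite, if $\nu$ is uniform on a circle, or if $S$ is a finite union of intervals on which the absolutely continuous part of $\nu$ has an almost everywhere positive density \cite{stahl}.

Call a compact set $E\subset\CC\setminus\{0\}$ \emph{admissible} for $S$ if it contains $S$ in its interior, is symmetric about the real axis, and has connected complement. Let $\omega_E$ be its equilibrium measure, which is the harmonic measure of its complement at infinity \cite{ransford}. Define $\rho_E$ and $I_\nu(E)$ by
\begin{align}
\log\frac1{\rho_E}&\triangleq\int\log\Big|\frac{\zeta}{\zeta-\lambda}\Big|\,d\omega_E(\zeta),\qquad\lambda\in S,\label{eq:rhoE}\\
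I_\nu(E)&\triangleq\int\Psi_\nu\,d\omega_E,\qquad
\Psi_\nu(\zeta)\triangleq\frac12\log\int\Big|\frac{\zeta}{\zeta-\lambda}\Big|^2d\nu(\lambda).\label{eq:IE}
\end{align}
The integral \eqref{eq:rhoE} does not depend on $\lambda$: it is the value at $0$ of the Green function of the complement of $E$. For a lemniscate $E=\{|P|\le1\}$, where $P$ is a polynomial of degree $l$, we have $\rho_E=|P(0)|^{-1/l}$. In that case $\omega_E$ is the law of a uniformly chosen root of $P(\zeta)=e^{i\varphi}$, with $\varphi$ uniform.

\subsection{Optimal Convergence Rate}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:spec} and~\ref{as:reg}, a pair $(R,\rho)$ is achievable if and only if it lies in the closure of
\begin{equation}\label{eq:region}
\big\{(R,\rho):\ R\ge I_\nu(E)\text{ and }\rho\ge\rho_E\text{ for some admissible }E\big\}.
\end{equation}
Moreover, let $O$ be Haar distributed and let $b$ be an independent uniform unit vector. If $(R,\rho)$ lies outside the closure, then for all large $T$ every sequence of schemes of rate $R$ has $\Pr\{\|\wt(T)-\theta^*\|\le\rho^T\}\to0$ as $d\to\infty$.
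\end{theorem}

The converse is proved in Appendix~\ref{app:conv}. It first shows that an arbitrary code acts in high dimension as a linear recursion driven by fresh noise, and that the number of messages bounds the product of the noise levels from below. The final residual is then a vector polynomial in $A$. A determinant inequality at points of a lemniscate of this polynomial gives \eqref{eq:IE}. Appendix~\ref{app:ach} constructs a scheme for which that inequality is asymptotically tight.

\paragraph{Impact of lossy broadcasting}
With lossless broadcasting one shrinks $E$ onto the spectrum. At a finite rate this has a price, because $\Psi_\nu$ is large near the spectrum. Jensen's inequality gives $I_\nu(E)\ge\log(1/\rho_E)$, which is the rate needed just to describe the solution. The excess is the cost of finding it.

Write $R_\nu(\rho)$ for the least achievable rate. If $A$ has only $k$ distinct eigenvalues, a lossless polynomial iteration terminates in $k$ steps. At a finite rate, the factor is instead of order $2^{-R/k}$.

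\begin{corollary}\label{cor:atoms}
If $S$ has $k\ge2$ points, then $R_\nu(\rho)=k\log(1/\rho)+O(1)$ as $\rho\to0$, with a constant that depends on $\nu$.
\end{corollary}

This corollary and the results of the next section are proved in Appendix~\ref{app:closed}.

\section{Closed-Form Tradeoffs}

Throughout this section $0<\sigma<1$.

\paragraph{Contractive rounds}
The first result does not assume quadratic losses.

\begin{theorem}\label{thm:contr}
For the class of all maps $u$ such that $\theta\mapsto\theta+u(\theta)$ is $\sigma$-Lipschitz, $(R,\rho)$ is achievable if and only if $\rho^2\ge\sigma^2+(1-\sigma^2)4^{-R}$. The LFL iteration \eqref{eq:lfl} attains equality with $Rd+o(d)$ bits in every round.

The same statements hold, with $\sigma=\big(\frac{L-\mu}{L+\mu}\big)^\tau$, for the subclass in which each device takes $\tau\ge2$ gradient steps of size $2/(L+\mu)$ on a fixed sequence of $L$-smooth, $\mu$-strongly convex mini-batch losses.
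\end{theorem}

Thus no error compensation, momentum or transform improves the worst-case factor of \eqref{eq:lfl} on these classes. As $\sigma\to1$, quantization multiplies the number of rounds by $1/(1-4^{-R})$. At the rate $R=1+\log3$ of the MNIST experiment in \cite{amiri}, this ratio is $36/35$ for our quantizer.

\paragraph{Least squares}
Let $u=-\nabla F$ with $F(\theta)=\|X\theta-y\|^2/(2N)$, where $X\in\RR^{N\times d}$ has independent standard Gaussian entries and $d/N\to\sigma^2$. The labels $y$ may depend on $X$ and are arbitrary subject to $\|u(0)\|\le1$. Probabilities include the draw of $X$.

\begin{theorem}\label{thm:ls}
For this problem, $(R,\rho)$ is achievable if and only if $\rho^2\ge\gamma\triangleq\sigma^2+(1-\sigma^2)4^{-R}$. Equality is attained by broadcasting $q(t)=Q_R\big(a\,u(\wt(t))\big)$ and updating, from $\phi(0)=0$,
\begin{equation}\label{eq:mom}
\wt(t+1)=\wt(t)+q(t)+\phi(t),\qquad \phi(t+1)=\gamma\,\phi(t)+a\sigma^2q(t).
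\end{equation}
\end{theorem}

At $R=\infty$, \eqref{eq:mom} is the heavy ball method \cite{polyak}. As $\rho\to1$, the ratio $R_0(\rho)/\log(1/\rho)$ tends to $1/(1-\sigma^2)$. So when rounds are plentiful, training costs asymptotically $N/(N-d)$ times the bits needed to send the solution once.

\paragraph{Worst-case quadratics}
Consider all maps \eqref{eq:affine} with $A$ symmetric and $\mu I\preceq A\preceq LI$. Put $\kappa=L/\mu>1$ and $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $R^*(\rho)$ be the least achievable rate for this class.

\begin{theorem}\label{thm:worst}
For $\sigma<\rho<1$ we have $R^*(\rho)=\sup_\nu R_\nu(\rho)$, where $\nu$ ranges over regular measures with support $[\mu,L]$. Furthermore,
\[
R_0(\rho)\le R^*(\rho)\le R_0(\rho)+\tfrac12,\qquad
\lim_{\rho\downarrow\sigma}\big(R^*(\rho)-R_0(\rho)\big)=\tfrac12 .
\]
\end{theorem}

\section{Conclusion}

We have found the exact price of a finite-rate broadcast, in the high-dimensional limit with an exact uplink, for quadratic losses with a regular spectrum and for contractive rounds. For contractive rounds, the design of \cite{amiri} is optimal once its step size and quantizer are chosen correctly. The results are information-theoretic, and our quantizer searches an exponentially large codebook. The exact tradeoff remains open for general smooth strongly convex losses accessed through single gradients, and when both links are quantized.

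\appendix

\section{Gaussian quantization}\label{app:quant}

We prove Lemma~\ref{lem:quant}. Let $f$ be the density of the target $\mathcal N(v,c^2I/d)$ with respect to the proposal $\mathcal N(\widehat v,(c^2+g^2)I/d)$, and let $e$ be a unit vector parallel to $v-\widehat v$. Then
\[
\ln f(v+cn)-\frac d2\ln\Big(1+\frac{g^2}{c^2}\Big)
=\frac d2\Big(\frac{\|v-\widehat v+cn\|^2}{c^2+g^2}-\|n\|^2\Big)
\le\frac d2\Big(\big|1-\|n\|^2\big|+|\langle e,n\rangle|\Big).
\]
The right side has mean $O(\sqrt d)$. Hence $f\le H\triangleq(1+g^2/c^2)^{d/2}\exp(d^{2/3})$ with target probability $1-o(1)$.

The seed supplies $\lceil dH\rceil$ independent proposals. The PS accepts each with probability $f\mathbf 1\{f\le H\}/H$ and sends the first accepted index, or the index $1$ if there is none. Each proposal is accepted with probability $(1-o(1))/H$, so some proposal is accepted with probability $1-o(1)$. The first accepted one has the target law conditioned on $\{f\le H\}$. \qed

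\section{Proof of Theorem \ref{thm:main}: converse}\label{app:conv}

Draw $(A,b)$ as in the theorem. Suppose that, for infinitely many $T$, some schemes of rate $R$ reach error $\rho^T$ with probability not tending to zero. We show that $(R,\rho)$ lies in the closure of \eqref{eq:region}. This proves the last claim of the theorem. Applied to $(R+\eta,\rho+\eta)$, it also proves the ``only if'' part.

Fix such a $T$, and fix in each dimension a seed that does at least as well as the average. By Gram--Schmidt, choose orthonormal $w_1,\dots,w_T$ such that $w_t$ depends only on the first $t$ messages and $\wt(t)\in\operatorname{span}(w_1,\dots,w_t)$. Put
\[
V_t\triangleq\operatorname{span}\{b,\ w_j,\ Aw_j:\ j<t\},\qquad c_t\triangleq\operatorname{dist}(w_t,V_t)\le1 .
\]
Write the component of $w_t$ orthogonal to $V_t$ as $c_tn_t$, where $n_t$ is a unit vector, or $n_t=0$ if $c_t=0$. Set $n_0=b$. Then $n_j\in V_t$ for $j<t$.

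\begin{lemma}\label{lem:count}
With probability tending to one, $\sum_t\log(1/c_t)\le RT+1$.
\end{lemma}

\begin{proof}
Fix a message sequence. The $w_t$ are then constants, and the $c_t$ are defined for every $(A,b)$, whether or not it produces these messages. Let $\Gamma_t$ be the group of orthogonal matrices that fix $w_1,\dots,w_{t-1}$. For $U\in\Gamma_t$, the substitution $(A,b)\mapsto(UAU^\top,Ub)$ preserves the law of $(A,b)$ and the values $c_1,\dots,c_{t-1}$. It replaces $c_t$ by $\operatorname{dist}(U^\top w_t,V_t)$.

Take $U$ uniform in $\Gamma_t$. Then $U^\top w_t$ is uniform on the unit sphere of $\{w_1,\dots,w_{t-1}\}^\perp$, and $V_t$ occupies at most $t$ dimensions of this space. So the squared distance dominates a $\mathrm{Beta}(\frac{d-2t+1}2,\frac t2)$ variable. With $k=d-2T$, the moment of order $-k/2$ of this variable is
\[
\mathrm B\big(T-t+\tfrac12,\tfrac t2\big)\big/\mathrm B\big(\tfrac{d-2t+1}2,\tfrac t2\big)=O(d^{T/2}).
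\]
By induction on $t$, $\EE\prod_tc_t^{-k}=O(d^{T^2/2})$. Markov's inequality and a union bound over message sequences bound the failure probability by $O(d^{T^2/2})\,2^{RdT-k(RT+1)}\to0$.
\end{proof}

The next lemma is the usual rotation argument for adaptive queries; compare \cite{chewi}.

\begin{lemma}\label{lem:fresh}
For real polynomials $f,g$ and $0\le j\le t\le T$,
\[
\langle f(A)n_j,\,g(A)n_t\rangle=\mathbf 1\{j=t\}\int\bar fg\,d\nu+o_P(1).
\]
\end{lemma}

\begin{proof}
The matrix $G=g(A)^\top f(A)$ has bounded norm, and $\operatorname{tr}G/d\to\int\bar fg\,d\nu$ by normality. The case $t=0$ follows because $b$ is uniform and independent of $A$.

For $t\ge1$, condition on the first $t$ messages and on the data $(b,Aw_1,\dots,Aw_{t-1})$. These determine $V_t$ and $n_0,\dots,n_t$. For a fixed message prefix, its occurrence is a function of the data, and the data are equivariant under $\Gamma_t$. So the conditional law of $A$ is invariant under conjugation by the stabilizer of the data, that is, by all orthogonal matrices fixing $V_t$ pointwise.

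When $c_t>0$, which holds with probability tending to one, we may therefore replace $n_t$ in $\langle Gn_j,n_t\rangle$ by an independent uniform unit vector in $V_t^\perp$. Since $\dim V_t\le2T$, this gives $o_P(1)$ for $j<t$ and $\operatorname{tr}G/d+o_P(1)$ for $j=t$.
\end{proof}

\paragraph{Passing to the limit}
Along a subsequence of dimensions, choose outcomes on which the scheme succeeds, Lemma~\ref{lem:count} holds, and the errors in Lemma~\ref{lem:fresh} tend to zero for all monomials of degree at most $T+1$. Each $c_t$ is then at least $2^{-RT-1}$. By definition,
\begin{equation}\label{eq:rec}
w_t=\beta'_tb+\sum_{j<t}\big(K^0_{jt}w_j+K^1_{jt}Aw_j\big)+c_tn_t
\end{equation}
for some real coefficients. We claim that all coefficients converge along a further subsequence.

Associate with $\sum_jf_j(A)n_j$ the vector polynomial $(f_0,\dots,f_T)$. Suppose the claim holds before time $t$. By Lemma~\ref{lem:fresh}, the Gram matrix of $\{b,w_j,Aw_j:j<t\}$ converges to the Gram matrix in $L^2(\nu)$ of the limiting vector polynomials. These are linearly independent. Indeed, if $j$ is the last index that occurs in a nontrivial combination, then its $j$-th component is $c_j$ times a nonzero affine function of $\lambda$, and $S$ has at least two points. Hence the coefficients at time $t$ are bounded, and the claim follows.

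Multiply the matrix form of \eqref{eq:rec} on the right by $(I-K^0)^{-1}$. In the limit, $[w_1,\dots,w_T]$ corresponds to the $(T+1)\times T$ matrix polynomial
\[
W(\lambda)=\begin{bmatrix}\beta^\top\\ C\end{bmatrix}(I-\lambda K)^{-1},
\]
where $K=K^1(I-K^0)^{-1}$ is strictly upper triangular and $C=\operatorname{diag}(c_t)(I-K^0)^{-1}$. The coordinates of $\wt(T)$ in the basis $w_t$ are bounded, so we may assume that they converge to some $x\in\RR^T$. The residual $b-A\wt(T)$ then corresponds to
\[
r(\lambda)=e_0-\lambda W(\lambda)x,\qquad e_0=(1,0,\dots,0)^\top .
\]
With $\epsilon=\rho^T\max_S|\lambda|$, we have shown that
\[
\int W^*W\,d\nu=I,\qquad \|r\|_{L^2(\nu)}\le\epsilon,\qquad \det C\ge2^{-RT-1}.
\]
Let $p$ be the first component of $r$. It is a real polynomial with $p(0)=1$, and its coefficient of $\lambda^T$ is $-\beta^\top K^{T-1}x$. Perturb $K$, $\beta$ and $x$ slightly, keeping $K$ strictly upper triangular, so that
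\begin{equation}\label{eq:pert}
\deg p=T,\qquad \det\int W^*W\,d\nu\le4,\qquad\|r\|_{L^2(\nu)}\le2\epsilon .
\end{equation}

\begin{lemma}\label{lem:det}
Let $\xi\in\CC\setminus\{0,1\}$ and $0<\delta<1$ satisfy $\max_S\|r\|\le\delta|\xi|$. If $p-\xi$ has distinct roots $\zeta_1,\dots,\zeta_T$, then
\[
\frac12\log\det\int W^*W\,d\nu-\log\det C\ \ge\ \sum_{i=1}^T\Psi_\nu(\zeta_i)+T\log(1-\delta).
\]
\end{lemma}

\begin{proof}
The roots avoid $S\cup\{0\}$. Let $Y$ have columns $y_i=(I-\zeta_iK)^{-1}x$. Since $K^{T-1}x\ne0$ and $K^T=0$, the vectors $x,Kx,\dots,K^{T-1}x$ are independent. The matrix $Y$ is their matrix times a Vandermonde matrix, so it is invertible. The resolvent identity gives
\[
W(\lambda)y_i=\frac{r(\zeta_i)-r(\lambda)}{\lambda-\zeta_i}.
\]
Let $Z=[r(\zeta_1),\dots,r(\zeta_T)]$ and $\Delta(\lambda)=\operatorname{diag}\big(1/(\lambda-\zeta_i)\big)$. Every entry in the first row of $Z$ equals $\xi$, so
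\[
W(\lambda)Y=\big(I-r(\lambda)e_0^\top/\xi\big)\,Z\,\Delta(\lambda).
\]
For $\lambda\in S$, the first factor has singular values at least $1-\delta$. Therefore
\[
Y^*\Big(\int W^*W\,d\nu\Big)Y\succeq(1-\delta)^2\,(Z^*Z)\circ\Xi ,
\]
where $\circ$ is the entrywise product and $\Xi$ is the Gram matrix of the functions $1/(\lambda-\zeta_i)$ in $L^2(\nu)$.

Oppenheim's inequality \cite[Section 7.8]{horn} states that $\det(G\circ\Xi)\ge\det G\prod_i\Xi_{ii}$ for positive semidefinite $G$ and $\Xi$. The last $T$ rows of $Z$ form the matrix $-CY\operatorname{diag}(\zeta_i)$, so $\det Z^*Z\ge(\det C)^2|\det Y|^2\prod_i|\zeta_i|^2$. Take determinants, cancel $|\det Y|^2$, and use $\Psi_\nu(\zeta_i)=\frac12\log(|\zeta_i|^2\Xi_{ii})$.
\end{proof}

Put $\xi_0=2\epsilon TM_T$. Then $\xi_0^{1/T}\to\rho$, so $\xi_0<1$ for large $T$. Assumption~\ref{as:reg} and \eqref{eq:pert} give $\max_S\|r\|\le\xi_0/T$. The lemniscate $E=\{|p|\le\xi_0\}$ is therefore admissible, with $\rho_E=\xi_0^{1/T}$. Lemma~\ref{lem:det} applies with $\delta=1/T$ to all but finitely many $\xi$ on the circle $|\xi|=\xi_0$. Averaging over this circle gives
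\[
RT+2\ge T\,I_\nu(E)+T\log(1-1/T).
\]
Letting $T\to\infty$ shows that $(R,\rho)$ lies in the closure of \eqref{eq:region}. \qed

\section{Proof of Theorem \ref{thm:main}: achievability}\label{app:ach}

\begin{lemma}\label{lem:ach}
Let $E$ be admissible for a compact set $S'$, and let $\eta>0$. For all large $T$ there are schemes with prefix-free messages that have the following property. Uniformly over real normal $A$ with spectrum in $S'$ and over $\|b\|\le1$, with probability tending to one they use at most $dT(I_{\nu_A}(E)+\eta)$ bits and reach $\|u(\wt(T))\|\le(\rho_E+\eta)^T$.
\end{lemma}

Achievability follows by taking for $S'$ a small closed neighborhood of $S$. Then $I_{\nu_A}(E)\to I_\nu(E)$ and $\|A^{-1}\|$ is bounded. The PS aborts if it would exceed its bit budget.

\begin{proof}
\emph{Reduction to a lemniscate.}
By Hilbert's lemniscate theorem \cite[Theorem 5.5.8]{ransford}, every neighborhood of $E$ contains a lemniscate $\{|P|\le1\}\supset E$. Multiplying $P$ by the polynomial with conjugate coefficients and rescaling slightly, we may take $P$ real with $P'\ne0$ on $\{|P|=1\}$.

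As the neighborhoods shrink to $E$, the capacities and equilibrium measures converge to those of $E$, by semicontinuity of energy and uniqueness of $\omega_E$. The functions $\Psi_{\nu'}$, for $\nu'$ supported on $S'$, are uniformly bounded and equicontinuous on compact sets that avoid $S'\cup\{0\}$. So \eqref{eq:rhoE} and \eqref{eq:IE} converge, uniformly in $\nu'$. We may thus assume that $E=\{|P|\le1\}$, with $\deg P=l$. By idling for fewer than $l$ rounds, we may also assume that $T=kl$. Below, $O(\cdot)$ terms in $k$ have constants that depend only on $P$ and $S'$.

\emph{Polynomials.}
Let $\zeta_1,\dots,\zeta_T$ be the roots of $P^k=1$. They are distinct, and their empirical distribution tends to $\omega_E$ as $k\to\infty$. Put $\xi=P(0)^{-k}$ and $p=\xi P^k$, so that $|\xi|=\rho_E^T$. The polynomials
\[
\ell_i(\lambda)=\frac{\lambda\,(P(\lambda)^k-1)}{\zeta_i\,(\lambda-\zeta_i)\,kP(\zeta_i)^{k-1}P'(\zeta_i)}
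\]
have degree $T$ and satisfy $\ell_i(0)=0$ and $\ell_i(\zeta_j)=\mathbf 1\{i=j\}$. On $S'$ they are $O(1/k)$.

Let $q=k|\xi|\,U(\ell_1,\dots,\ell_T)^\top$, where the unitary matrix $U$ combines conjugate pairs so that $q$ has real coefficients. The vectors $q(\zeta_i)$ are orthogonal with norm $k|\xi|$, and
\begin{equation}\label{eq:small}
|p|\le|\xi|,\qquad \|q\|=O(\sqrt k\,|\xi|)\qquad\text{on }S'.
\end{equation}
Write $p=1+\sum_{j=1}^Tp_j\lambda^j$ and $q=\sum_{j=1}^Tq_j\lambda^j$, with $q_j\in\RR^T$. The $q_j$ are independent because the $q(\zeta_i)$ are. After an orthogonal change of coordinates, $q_{T+1-t}$ has a positive $t$-th entry $c_t$ and zeros beyond it. If $\mathsf V$ is the Vandermonde matrix of the $\zeta_i$, then
\begin{equation}\label{eq:vand}
|\det\mathsf V|\,\prod_tc_t\,\prod_i|\zeta_i|=\big|\det[q(\zeta_1),\dots,q(\zeta_T)]\big|=(k|\xi|)^T .
\end{equation}

\emph{The scheme.}
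Let $n_1,\dots,n_T$ be independent $\mathcal N(0,I/d)$ vectors. The scheme realizes $\wt(t)=-h_t$, where $h_0=0$ and
\[
h_t=Ah_{t-1}+p_{T+1-t}\,b+[n_1,\dots,n_T]\,q_{T+1-t}=v_t+c_tn_t .
\]
The PS knows $v_t$, because $Ah_{t-1}=u(\wt(t-1))-b$ and $v_t$ involves only the earlier noises.

The PS first describes the projection of $v_t$ onto $\operatorname{span}(h_1,\dots,h_{t-1})$ by its coordinates in the Gram--Schmidt basis, to accuracy $1/d$. This gives the devices a vector $\widehat v$. It also sends $\|v_t-\widehat v\|$, rounded up to a positive multiple $g$ of $1/d$. These numbers are bounded with probability tending to one, and the PS aborts otherwise, so they cost $o(d)$ bits. It then conveys $h_t$ by Lemma~\ref{lem:quant} with $c=c_t$.

For a vector polynomial $f=(f_1,\dots,f_T)$, write $[f]=\sum_tf_t(A)n_t$. Since $A$ is normal,
\begin{equation}\label{eq:iso}
\|[f]\|^2=\int\|f\|^2d\nu_A+o_P(1).
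\end{equation}
The recursion is Horner's rule, so $u(\wt(T))=b+Ah_T=p(A)b+[q]$. By \eqref{eq:small} and \eqref{eq:iso}, its norm is $O(\sqrt k)\rho_E^T+o_P(1)$. This gives the required accuracy.

\emph{The number of bits.}
Since $n_t$ is independent of the past, $g^2+c_t^2$ equals the squared distance from $h_t$ to $\operatorname{span}(h_1,\dots,h_{t-1})$, up to $o_P(1)$. The total number of bits divided by $d$ is therefore
\begin{equation}\label{eq:bits}
\tfrac12\log\det\operatorname{Gram}(h_1,\dots,h_T)-\sum_t\log c_t+o_P(1).
\end{equation}
The intermediate values of Horner's rule are the coefficients of the divided difference, so
\[
z_i\triangleq\sum_t\zeta_i^{T-t}h_t=(A-\zeta_iI)^{-1}\big(p(A)-\xi I\big)b+\Big[\frac{q(\lambda)-q(\zeta_i)}{\lambda-\zeta_i}\Big].
\]
By \eqref{eq:small} and \eqref{eq:iso},
\[
\frac{|\zeta_i|\,\|z_i\|}{k|\xi|}\le\big(1+O(k^{-1/2})\big)\,2^{\Psi_{\nu_A}(\zeta_i)}+o_P(1).
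\]
Hadamard's inequality gives $\det\operatorname{Gram}(h_1,\dots,h_T)\,|\det\mathsf V|^2\le\prod_i\|z_i\|^2$. With \eqref{eq:vand}, this bounds \eqref{eq:bits} by $\sum_i\Psi_{\nu_A}(\zeta_i)+O(Tk^{-1/2})+o_P(1)$. By equicontinuity, $\frac1T\sum_i\Psi_{\nu_A}(\zeta_i)\to I_{\nu_A}(E)$ uniformly in $A$ as $k\to\infty$.
\end{proof}

\section{Proofs of the closed-form results}\label{app:closed}

\paragraph{Proof of Corollary \ref{cor:atoms}}
Let $S=\{\lambda_1,\dots,\lambda_k\}$. The quantity $\max_j\prod_{i\ne j}|\zeta-\lambda_i|$ is at least a constant times $|\zeta|^{k-1}$. Hence $\Psi_\nu(\zeta)\ge\sum_j\log|\zeta/(\zeta-\lambda_j)|-O(1)$, and \eqref{eq:rhoE} gives $I_\nu(E)\ge k\log(1/\rho_E)-O(1)$. Conversely, let $E=\{\prod_j|\zeta-\lambda_j|\le\delta\}$ with $\delta$ small. Then $\rho_E^k=\delta/\prod_j|\lambda_j|$, and $\Psi_\nu=\log(1/\delta)+O(1)$ on the boundary of $E$. \qed

\paragraph{A common inequality}
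We need two supports: the circle $\lambda=1-\sigma e^{i\varphi}$, and the interval $S_\sigma$ traced by $\lambda=1+\sigma^2-2\sigma\cos\varphi$. Parametrize their exteriors by $|s|<1$, through $\zeta=1-\sigma/s$ and $\zeta=(1-\sigma s)(1-\sigma/s)$ respectively. In both cases $s=0$ corresponds to $\zeta=\infty$ and $s=\sigma$ to $\zeta=0$. Respectively,
\begin{equation}\label{eq:ratio}
\frac{\zeta}{\zeta-\lambda}=\frac{1-s/\sigma}{1-se^{i\varphi}},\qquad\qquad
\frac{\zeta}{\zeta-\lambda}=\frac{(1-s/\sigma)(1-\sigma s)}{1-2s\cos\varphi+s^2}.
\end{equation}
For admissible $E$, let $\omega$ be $\omega_E$ in the coordinate $s$. It is a harmonic measure at $0$ with compact support in the disc, so $\int h\,d\omega=h(0)$ for every $h$ harmonic in the disc. By \eqref{eq:rhoE} and \eqref{eq:ratio}, $\int\log|1-s/\sigma|\,d\omega=\log(1/\rho_E)$.

Let $\chi(s)=(\sigma-s)/(1-\sigma s)$. Then
\begin{equation}\label{eq:chi}
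\int\log|\chi|\,d\omega=\log\frac{\sigma}{\rho_E},\qquad
1-|s|^2=\frac{(1-|\chi|^2)\,|1-\sigma s|^2}{1-\sigma^2}.
\end{equation}
In particular $\rho_E>\sigma$. The function $-\log(1-|\chi|^2)$ is convex in $\log|\chi|$, so Jensen's inequality gives
\begin{equation}\label{eq:J}
J(E)\triangleq\frac12\int\log\frac{|1-s/\sigma|^2}{1-|s|^2}\,d\omega
\ \ge\ \log\frac1{\rho_E}+\frac12\log\frac{1-\sigma^2}{1-\sigma^2/\rho_E^2}=R_0(\rho_E).
\end{equation}
For $\sigma<\rho<1$, let $E_\rho$ be the set whose exterior is $\{|\chi|<\sigma/\rho\}$. It has $\rho_{E_\rho}=\rho$ and gives equality in \eqref{eq:J}.

\paragraph{Proof of Theorem \ref{thm:contr}}
Take $\Lambda_d=I-\sigma U_d$, where $U_d$ is the cyclic shift. These rounds are $\sigma$-Lipschitz, and $\nu$ is uniform on the circle. The average of $|1-se^{i\varphi}|^{-2}$ is $(1-|s|^2)^{-1}$, so $I_\nu(E)=J(E)$. Theorem~\ref{thm:main} and \eqref{eq:J} give the converse.

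For LFL, write $e=\wt(t)-\theta^*$ and $u=u(\wt(t))$. The quantizer adds fresh noise of squared norm $aD\|u\|^2+o_P(1)$. Up to $o_P(1)$, we therefore have
\[
\|\wt(t+1)-\theta^*\|^2=\|e+au\|^2+aD\|u\|^2=D\|e\|^2+a\|e+u\|^2\le(D+a\sigma^2)\|e\|^2 .
\]
This identity is familiar from randomized block-coordinate iterations \cite{combettes}. Since $\|\theta^*\|\le1/(1-\sigma)$, achievability follows.

For the last claim, put $\sigma_0=(L-\mu)/(L+\mu)$. Each local step is $\sigma_0$-Lipschitz, so the aggregated round is $\sigma_0^\tau$-Lipschitz. Conversely, every orthogonal $U$ is a product $U_2U_1$ of two symmetric orthogonal matrices, since a plane rotation is a product of two reflections. Set $U_i=I$ for $2<i\le\tau$. Give every device quadratic mini-batch losses with common minimizer $\theta^*$ and Hessians $\frac{L+\mu}2(I-\sigma_0U_i)$. Their eigenvalues lie in $\{\mu,L\}$, and they produce $A=I-\sigma U$. So the subclass contains the hard instances. \qed

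\paragraph{Spectra on the interval}
For $\nu$ supported on $S_\sigma$, put $f_\nu(s)=\int s\,(1-2s\cos\varphi+s^2)^{-1}d\nu$. The imaginary part of the integrand is $(1-|s|^2)\operatorname{Im}s\,/\,|1-2s\cos\varphi+s^2|^2$. Together with \eqref{eq:ratio}, this gives
\begin{equation}\label{eq:interval}
4^{\Psi_\nu(\zeta)}=\frac{|1-s/\sigma|^2\,|1-\sigma s|^2}{1-|s|^2}\cdot\frac{\operatorname{Im}f_\nu(s)}{\operatorname{Im}s},\qquad
I_\nu(E)=J(E)+\frac12\int\log\frac{\operatorname{Im}f_\nu(s)}{\operatorname{Im}s}\,d\omega ,
\end{equation}
where the ratio is extended continuously to real $s$.

Expand the integrand of $f_\nu$ as $\sum_{j\ge1}s^j\sin(j\varphi)/\sin\varphi$. For the Marchenko--Pastur law $d\nu=2\sin^2\!\varphi\,d\varphi/(\pi\lambda)$ on $[0,\pi]$, this gives $f_\nu=s/(1-\sigma s)$. For the arcsine law $d\varphi/\pi$, it gives $f_\nu=s/(1-s^2)$. The corresponding ratios $\operatorname{Im}f_\nu/\operatorname{Im}s$ are
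\begin{equation}\label{eq:two}
\frac1{|1-\sigma s|^2}\qquad\text{and}\qquad\frac{1+|s|^2}{|1-s^2|^2}.
\end{equation}

\paragraph{Proof of Theorem \ref{thm:ls}}
The matrix $A=X^\top X/N$ is orthogonally invariant. Almost surely its eigenvalues satisfy Assumption~\ref{as:spec} with the Marchenko--Pastur law \cite{bai}, and every $b$ arises from some labels. By \eqref{eq:interval} and \eqref{eq:two}, $I_\nu(E)=J(E)$. The converse follows from \eqref{eq:J} and the last claim of Theorem~\ref{thm:main}, applied conditionally on the eigenvalues.

For \eqref{eq:mom}, write $q(t)=a\,u(\wt(t))+c_tn_t$. Up to $o_P(1)$, we have $\|q(t)\|^2=a\|u(\wt(t))\|^2$ and $c_t^2=D\|q(t)\|^2$. Take formal power series in $z$, with the coefficient of $z^t$ at time $t$. Since $\gamma=D+a\sigma^2$, the recursion reads $(1-z)(1-\gamma z)\wt=z(1-Dz)q$. In the eigenspace of $\lambda$ it follows that
\[
q=\frac{\zeta}{\zeta-\lambda}\Big(\frac{ab}{1-z}+\sum_tc_tn_tz^t\Big),\qquad
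\zeta=-\frac{(1-z)(1-\gamma z)}{az(1-Dz)} .
\]
This $\zeta$ corresponds to $s=a\sigma z/(1-Dz)$. Direct expansion shows that
\[
1-\frac s\sigma=\frac{1-z}{1-Dz},\qquad
|1-Dz|^2(1-|s|^2)=D|1-z|^2+a(1-\gamma|z|^2).
\]
Fix $\rho$ with $\gamma<\rho^2<1$. Then $|s|<1$ on the disc $|z|\le1/\rho$. By \eqref{eq:ratio}, both $\zeta/(\zeta-\lambda)$ and its quotient by $1-z$ are analytic and bounded on that disc, uniformly for $\lambda$ near $S_\sigma$. By \eqref{eq:interval} and \eqref{eq:two}, on the same disc,
\[
\int\Big|\frac\zeta{\zeta-\lambda}\Big|^2d\nu=\frac{|1-z|^2}{D|1-z|^2+a(1-\gamma|z|^2)}\le\frac{1-\delta}{D}
\]
for some $\delta>0$.

Let $\Sigma=\sum_{t\le T}\rho^{-2t}\|q(t)\|^2$. Cross terms between $b$ and the different noises are $o_P(1)$. Parseval's identity on $|z|=1/\rho$ therefore gives $\Sigma\le C_0+(1-\delta)\Sigma+o_P(1)$, with $C_0$ independent of $T$. Hence $a\|u(\wt(T))\|^2\le(C_0/\delta)\rho^{2T}+o_P(1)$, which proves achievability. \qed

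\paragraph{Proof of Theorem \ref{thm:worst}}
After rescaling, $[\mu,L]=S_\sigma$. The class contains the instances of Theorem~\ref{thm:main} for each regular $\nu$ with this support, with eigenvalues chosen in $S_\sigma$. Thus $R^*(\rho)\ge\bar R\triangleq\sup_\nu R_\nu(\rho)$. The Marchenko--Pastur law gives $\bar R\ge R_0(\rho)$.

For the half-bit bound, take $E=E_\rho$. Its exterior is a disc in the $s$-plane that contains $0$ and is symmetric about the real axis. So $\omega$ is the image of the uniform measure on $|z|=1$ under $s=cz/(1-c'z)$, for some $c>0$ and real $|c'|<1$. Below, $\EE$ averages over $|z|=1$.

For any $\nu$, the function $f_\nu(s(z))=cz+\cdots$ is analytic on the closed disc and has real coefficients. Hence $\EE[\operatorname{Im}f_\nu\operatorname{Im}z]=c/2$. Also $\operatorname{Im}s\operatorname{Im}z=c(\operatorname{Im}z)^2/|1-c'z|^2$, whose logarithm has mean $\log(c/4)$. Both products are positive almost everywhere, so Jensen's inequality gives
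\[
\EE\log\frac{\operatorname{Im}f_\nu}{\operatorname{Im}s}\le\log\frac c2-\log\frac c4=1 .
\]
By \eqref{eq:interval}, $I_\nu(E_\rho)\le R_0(\rho)+\frac12$ for every $\nu$. Lemma~\ref{lem:ach} now gives $R^*(\rho)\le R_0(\rho)+\frac12$.

For the arcsine law, \eqref{eq:J}--\eqref{eq:two} give $I_\nu(E)\ge R_0(\rho_E)+\frac12\int\log(1+|s|^2)\,d\omega$. As $\rho_E\downarrow\sigma$, \eqref{eq:chi} forces $|\chi|\to1$, and hence $|s|\to1$, in $\omega$-probability, uniformly over $E$. The last term therefore tends to $\frac12$. Since $R_0$ is continuous and decreasing, this proves the stated limit.

It remains to show that $R^*(\rho)\le\bar R$. Fix a small $\eta>0$. Mixing any $\nu$ on $S_\sigma$ with a fraction $\eta$ of the arcsine law makes it regular with full support, and lowers $\Psi_\nu$ by at most $O(\eta)$. By Theorem~\ref{thm:main}, each $\nu$ thus has a set $E$, admissible for $S_\sigma$, with $\rho_E\le\rho+\eta$ and $I_\nu(E)<\bar R+O(\eta)$.

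The maps $\nu\mapsto I_\nu(E)$ are concave and weakly continuous. By compactness, finitely many sets $E_j$ serve all $\nu$. The minimax theorem \cite{fan} then gives weights $\pi_j\ge0$, summing to one, with $\sum_j\pi_jI_\nu(E_j)\le\bar R+O(\eta)$ for every $\nu$.

Run the schemes of Lemma~\ref{lem:ach} for the sets $E_j$ in turn, for $\lfloor\pi_jT\rfloor$ rounds each. If one ends at $\wt$ with residual bound $\epsilon$, apply the next to $\theta\mapsto u(\wt+\epsilon\theta)/\epsilon$, which has the same matrix $A$. The combined scheme has rate $\bar R+O(\eta)$ and factor $\rho+O(\eta)$ on the whole class. \qed

\end{document}
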